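# Dimension-free Estimation of Copula-based Kernel Dependency Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case rate for estimating the copula-based kernel dependence measure of Póczos, Ghahramani and Schneider. We prove that their rank estimator has error of order $\sqrt{K\log(e/\delta)/m}$ at confidence $1-\delta$ for every Gaussian mixture kernel bounded by $K$. This class includes the Gaussian, Laplace and Matérn kernels. The constant depends neither on the dimension, nor on the copula, nor on the bandwidth or smoothness of the kernel. The bound holds for all radial kernels of the class simultaneously, is minimax optimal, and gives the almost sure rate $\sqrt{\log\log m/m}$. No such bound is possible for general Lipschitz kernels, or for the mean embedding of the copula. We apply the result to independence testing and feature selection.

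## 1. Introduction

Many learning algorithms compare estimated dependencies between random variables. Common choices include mutual information, distance correlation (Székely et al., 2007) and the Hilbert–Schmidt independence criterion (Gretton et al., 2005). Póczos et al. (2012) proposed the Maximum Mean Discrepancy (MMD) between the copula and the uniform distribution. Their measure $I$ is unaffected by strictly increasing changes of the marginals, and it can be estimated from ranks.

For an i.i.d. sample of size $m$, the MMD of a kernel bounded by $K$ can be estimated at rate $\sqrt{K/m}$ in any dimension (Gretton et al., 2012). Versions that are uniform over families of kernels or transformations are available (Sriperumbudur et al., 2009; Ni & Huo, 2024), and the order $m^{-1/2}$ is optimal (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). Rank vectors, however, are dependent, and the finite-sample bounds that we know of pay for this in both the dimension $d$ and the kernel. The table lists bounds on the error in $I$, with $K=1$ and fixed confidence.

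| Source | Kernels | Error |
|---|---|---|
| Póczos et al. (2012, Thm. 9) | $L$-Lipschitz | $(dL^2/m)^{1/4}+m^{-1/2}$, up to logarithms |
| Alquier et al. (2023, proof of Thm. 1) | second partial derivatives continuous and bounded by $H$ | $d\sqrt{H\log (2d)/m}+m^{-1/2}$ |
| Theorem 10 below | all Gaussian mixtures | $m^{-1/2}$ |

The second row excludes the Laplace kernel, and the first two rows diverge as the bandwidth shrinks. Roy et al. (2019) obtain limit laws at scale $m^{-1/2}$ for a normalized variant of $I$. They fix $d$ and a Gaussian kernel, and assume that the copula has continuous partial derivatives.

*Our contributions* are the following. (i) For Gaussian mixture kernels, we show that using ranks costs only an absolute constant factor over the i.i.d. bound, even if $d$ exceeds $m$, the copula is singular, or the kernel is not Lipschitz. (ii) The bound is uniform over all larger sample sizes and over radial kernels, so the bandwidth may be chosen from the data. (iii) We give a matching lower bound. We also show that the kernel class has to be restricted: under the Lipschitz assumption alone, the term $(dL^2/m)^{1/4}$ is unavoidable for every estimator.

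The two earlier bounds control the MMD between the empirical copula and the true one. That distance must depend on the dimension and the bandwidth (Theorem 16). Our main idea is to apply the rank transformation to the sample and to the product of its marginals *together*. Each of these measures may move far, but the distance between them hardly changes. To prove this, we interpolate the transformation and use the principle of Glaeser (1963) that a nonnegative function with a small second derivative has a Lipschitz square root. The estimate is related in spirit to the commutator estimates for Coulomb and Riesz energies (Serfaty, 2020; Hess-Childs et al., 2026), which we do not use.

All proofs are in the Appendix.

**Notation**: The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $|x|$ for the Euclidean norm, $\lambda$ for Lebesgue measure on $[0,1]$, $f_\#\nu$ for the image of a measure $\nu$ under $f$, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$.

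## 2. Maximum Mean Discrepancy

We first fix the kernels under study and recall what happens with i.i.d. samples.

**Definition 1.** *For a bounded positive semidefinite kernel $k$ and a finite signed measure $\nu$, let $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$. The MMD between distributions $P$ and $Q$ is $\|P-Q\|_k$.*

This is the distance between the mean embeddings $\mu[P]=\int k(\cdot,x)\,dP(x)$ and $\mu[Q]$ in the reproducing kernel Hilbert space (RKHS) of $k$. For $t\in[0,\infty)^d$, put
$$|z|_t^2=\sum_{j=1}^d t_jz_j^2,\qquad g_t(z)=e^{-|z|_t^2},$$
and write $\|\nu\|_t$ for the norm given by the kernel $g_t(x-y)$.

**Definition 2** (Gaussian mixture kernel). *A kernel is a Gaussian mixture if $k(x,y)=\int g_t(x-y)\,d\rho(t)$ for a finite nonnegative measure $\rho$ on $[0,\infty)^d$. It is radial if $\rho$ is supported on the diagonal $t_1=\dots=t_d$.*

The radial mixtures are exactly the continuous functions of $|x-y|$ that are positive semidefinite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace, Matérn and inverse multiquadric kernels, and $\exp(-|x-y|^a)$ for $0<a\le2$. Non-radial examples are Gaussian kernels with a separate bandwidth for each coordinate, and $\exp(-\sum_j|x_j-y_j|)$.

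**Definition 3.** *A family $\mathcal K$ of kernels bounded by $K$ is admissible if it consists either of one Gaussian mixture or of any collection of radial Gaussian mixtures.*

For $t\ne0$ we use two scales and two probability vectors:
$$\tau=\Big(\sum_jt_j\Big)^{1/2},\quad T=\max(\tau,1),\quad w_j=\frac{t_j}{\tau^2},\quad w'_j=\frac{\min(t_j,1)}{\sum_i\min(t_i,1)}.$$
Throughout, $\mathcal T$ is either a single point $t\neq0$ or the diagonal without the origin. In both cases $w$ and $w'$ are constant on $\mathcal T$.

The next lemma is a form of the Rademacher chaos bounds of Sriperumbudur et al. (2009) and Ying & Campbell (2010).

**Lemma 4.** *Let $P_m$ be the empirical measure of the first $m$ terms of an i.i.d. sequence with law $P$ on $\mathbb R^d$. For $q\ge2$ and $m_0\ge1$,*
$$\Big\|\sup_{m\ge m_0}\sup_{t\in\mathcal T}\|P_m-P\|_t\Big\|_{L^q}\le C\sqrt{q/m_0}.$$

## 3. The Copula of Distributions

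Let $\mathbf X=(X^1,\dots,X^d)$ have continuous marginal distribution functions $F_1,\dots,F_d$. We make no other assumption on its law. Its copula $P_{\mathbf Z}$ is the law of $\mathbf Z=(F_1(X^1),\dots,F_d(X^d))$. The copula has uniform marginals, and it equals the uniform law $P_{\mathbf U}$ on $[0,1]^d$ exactly when the $X^j$ are independent.

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. copies of $\mathbf X$. The empirical copula $\widehat P_m$ puts mass $1/m$ on each of the points $\widehat{\mathbf Z}_1,\dots,\widehat{\mathbf Z}_m$, where $m\widehat Z_i^j$ is the rank of $X_i^j$ among $X_1^j,\dots,X_m^j$.

Earlier analyses measure the error of the empirical marginals in the supremum norm. A translation invariant kernel sees only the increments of this error, which are smaller on short intervals. We therefore use a finer seminorm.

**Definition 5.** *Let $\mathcal D_l$ be the partition of $(0,1]$ into the intervals $((i-1)2^{-l},i2^{-l}]$. For a bounded $v:[0,1]\to\mathbb R$, let $\omega_J(v)=\sup_{x,y\in\bar J}|v(x)-v(y)|$, where $\bar J$ is the closure of $J$. For an integer $r\ge0$, put*
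$$N_r(v)=\max_{0\le l\le r}\ 2^{l/2}\Big(2^{-l}\sum_{J\in\mathcal D_l}\omega_J(v)^{10}\Big)^{1/10}.$$

This is built from a dyadic form of the averaged modulus of smoothness (Sendov & Popov, 1988). Hölder's inequality gives
$$\sum_{J\in\mathcal D_l}\omega_J(v)^s\le 2^{\,l-ls/2}N_r(v)^s\qquad(0\le l\le r,\ \ 0\le s\le10).\tag{1}$$

The following bound has no logarithmic factor. It is a finite-sample counterpart of the Besov regularity of Brownian motion (Ciesielski et al., 1993); see Lo & Sow (2012) for the empirical process.

**Lemma 6** (Increments of the empirical marginals). *Let $\widehat G_m$ be the empirical distribution function of the first $m$ terms of an i.i.d. uniform sequence on $[0,1]$. If $q\ge20$ and $q2^r\le m_0$, then*
$$\Big\|\sup_{m\ge m_0}N_r(\widehat G_m-\mathrm{id})\Big\|_{L^q}\le C\sqrt{q/m_0}.$$

## 4. Dependence Estimation

The dependence measure is $I=\|P_{\mathbf Z}-P_{\mathbf U}\|_k$. Let $\mathbf U_1,\mathbf U_2,\dots$ be i.i.d. with law $P_{\mathbf U}$, and let $Q_n$ be the empirical measure of the first $n$ of them. The two estimators of Póczos et al. (2012) are
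$$\widehat I_b=\|\widehat P_m-Q_n\|_k,\qquad \widehat I_u^2=\frac1{m(m-1)}\sum_{i\ne i'}h_{ii'},$$
where $h_{ii'}=k(\widehat{\mathbf Z}_i,\widehat{\mathbf Z}_{i'})+k(\mathbf U_i,\mathbf U_{i'})-k(\widehat{\mathbf Z}_i,\mathbf U_{i'})-k(\mathbf U_i,\widehat{\mathbf Z}_{i'})$. We also consider $\widehat I_e=\|\widehat P_m-P_{\mathbf U}\|_k$, in which the uniform law is integrated exactly.

The analysis rests on three deterministic lemmas about a single kernel $g_t$ with $t\ne0$. The first says that narrow kernels give small norms to measures with uniform marginals.

**Lemma 7.** *Let $R$ be a probability measure on $[0,1]^d$. If its marginals are uniform on $[0,1]$, then $\|R\|_t^2\le\sqrt\pi/T$. If they are uniform on $\{1/m,2/m,\dots,1\}$, then $\|R\|_t^2\le\sqrt\pi/T+1/m$.*

In the next two lemmas, $R_1,\dots,R_d$ are probability measures on $(0,1]$ with distribution functions $G_1,\dots,G_d$, and $r$ is an integer with $T\le2^r$. We put
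$$v_j=G_j-\mathrm{id},\qquad \epsilon_j=N_r(v_j),\qquad \mathbf G(x)=(G_1(x_1),\dots,G_d(x_d)).$$

**Lemma 8** (Product measures). *If $\epsilon>0$ and $\sum_jw'_j\epsilon_j^2\le\epsilon^2$, then*
$$\|R_1\otimes\dots\otimes R_d-P_{\mathbf U}\|_t\le C\epsilon .$$

**Lemma 9** (Common deformation). *Let $R$ and $R'$ be probability measures that both have marginals $R_1,\dots,R_d$. If $\epsilon>0$, $\sum_jw_j\epsilon_j^{10}\le\epsilon^{10}$ and $T\epsilon^2\le1$, then*
$$\Big|\,\|\mathbf G_\#(R-R')\|_t-\|R-R'\|_t\,\Big|\le C\epsilon .$$

The marginal errors enter these lemmas only through weighted averages. This is why the dimension disappears from our main result.

**Theorem 10** (Dimension-free rate). *There is an absolute constant $C$ with the following property. Let $d,m_0\ge1$, let $\mathbf X$ have continuous marginals, let $\mathcal K$ be an admissible family bounded by $K$, and let $0<\delta<1$. Put*
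$$\eta=C\sqrt{\frac{K\log(e/\delta)}{m_0}}.$$
*With probability at least $1-\delta$, simultaneously for all $k\in\mathcal K$ and all $m,n\ge m_0$,*
$$|\widehat I_e-I|\le\eta,\qquad|\widehat I_b-I|\le\eta,\qquad|\widehat I_u^2-I^2|\le2\eta(I+\eta),$$
*where the last inequality assumes $m\ge2$.*

**Theorem 11** (Almost sure rate). *In the same setting, let $n=n(m)\to\infty$ and $m_*=\min(m,n)$. Almost surely, for all large $m$ and all $k\in\mathcal K$,*
$$|\widehat I_b-I|\le C\sqrt{\frac{K\log\log m_*}{m_*}},\qquad 
|\widehat I_u^2-I^2|\le C\left(I\sqrt{\frac{K\log\log m}{m}}+\frac{K\log\log m}{m}\right).$$

For Gaussian mixtures, this improves both Theorems 8 and 9 of Póczos et al. (2012). The exponent for $\widehat I_b$ rises from $1/4$ to $1/2$, the factors $d$ and $L$ disappear, and $\log$ becomes $\log\log$. Under independence, $\widehat I_u^2$ converges at rate $\log\log m/m$.

The theorem also controls a test that maximizes over bandwidths, as Roy et al. (2019) do over a finite grid. Under independence, the law of $\sup_{k\in\mathcal K}\widehat I_e$ does not depend on the marginals. Rejecting when this statistic exceeds its $(1-\alpha)$-quantile gives a test of level $\alpha$.

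**Corollary 12.** *In every dimension, this test has power at least $1-\beta$ whenever $\sup_{k\in\mathcal K}I>C\sqrt{K\log(e/(\alpha\beta))/m}$.*

## 5. Feature Selection

Let the features $X^1,\dots,X^d$ and the target $Y$ have continuous distribution functions. Póczos et al. (2012) consider choosing a nonempty set $S$ of features by the relevance–redundancy criterion
$$\Psi_k(S)=\frac1{|S|}\sum_{i\in S}I(X^i,Y)-\frac1{|S|^2}\sum_{i,j\in S}I(X^i,X^j).$$
Fix a collection of candidate sets. Let $\widehat S_k$ maximize the criterion over this collection when $I$ is replaced by $\widehat I_b$ with $n\ge m$.

**Corollary 13.** *With probability at least $1-\delta$, for all radial Gaussian mixtures $k$ bounded by $K$,*
$$\Psi_k(\widehat S_k)\ge\max_S\Psi_k(S)-C\sqrt{K\log(ed/\delta)/m}.$$

The bandwidth and the shape of the kernel may therefore be tuned on the sample that is used to select the features.

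## 6. Illustrations of Optimality

Three constructions show the limits of Theorem 10. An estimator may here be randomized and may use the raw observations. We call an error of size $a$ *unavoidable* if, for every estimator based on $m$ observations, some distribution with continuous marginals forces an error of at least $a$ with probability at least $1/6$.

### 6.1. The Rate and the Confidence Level

**Theorem 14.** *Let $d\ge2$, $k(x,y)=Ke^{-|x-y|^2/d}$ and $0<u\le m$. For every estimator of $I$, there is a copula under which its error is at least $c\sqrt{Ku/m}$ with probability at least $e^{-u}/4$.*

Thus the bound $\eta$ has the optimal order in $K$, $m$ and $\delta$, in every dimension $d\geq2$.

### 6.2. General Lipschitz Kernels

Póczos et al. (2012) assume that $0\le k\le K$ and that each $k(\cdot,z)$ is $L$-Lipschitz. Under these assumptions alone, the terms involving $dL^2/m$ in their two theorems are sharp up to logarithms.

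**Theorem 15.** *(a) Let $d$ be even, $L>0$ and $m\ge\max(d^2,dL^2)$. There is an $L$-Lipschitz kernel with $0\le k\le1$ for which errors $c(dL^2/m)^{1/4}$ in $I$ and $c(dL^2/m)^{1/2}$ in $I^2$ are unavoidable.*

*(b) For $d=2$, there is one fixed nonnegative, bounded, Lipschitz, translation invariant and universal kernel for which an error $cm^{-1/4}/\log m$ in $I$ is unavoidable for all large $m$.*

### 6.3. The Mean Embedding of the Copula

**Theorem 16.** *There is an absolute constant $C_0$ such that the following holds. Let $d$ be even, let $k(x,y)=e^{-|x-y|^2/(2\sigma^2)}$, and suppose that $\tau=\sqrt{d/(2\sigma^2)}$ lies in $[C_0,\sqrt m]$. When estimating $\mu[P_{\mathbf Z}]$ in the RKHS norm, an error $c\sqrt{\tau/m}$ is unavoidable.*

For example, take $\sigma=1$ and $d=m$. No method estimates the embedding of the copula at a rate faster than $m^{-1/4}$. Yet $\widehat I_e$ estimates its distance from $\mu[P_{\mathbf U}]$ at rate $m^{-1/2}$.

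## 7. Discussion and Conclusion

For Gaussian mixture kernels, the copula-based dependence measure can be estimated from ranks at the same worst-case rate as an ordinary MMD. The guarantee holds for every copula and dimension, and it allows data-driven radial kernels.

Our bounds concern absolute error. By Lemma 7, $I$ itself is small for narrow kernels, so the bounds do not imply that every form of dependence is easy to detect in high dimension. We have not optimized the constant $C$, and we do not claim uniformity over data-driven coordinatewise bandwidths.

# Appendix

## A. Standard Facts

We use the following classical results, with $q\ge2$. See Boucheron et al. (2013) for the concentration and moment inequalities.

**(F1)** Let $\Phi(\nu)=\sup_{f\in\mathcal G}|\int f\,d\nu|$ for a countable, uniformly bounded class $\mathcal G$. Then $\Phi(P_m-P)$ is a reverse submartingale, so Doob's inequality gives
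$$\Big\|\sup_{m\ge m_0}\Phi(P_m-P)\Big\|_{L^q}\le2\|\Phi(P_{m_0}-P)\|_{L^q}.$$
The seminorm $\sup_{t\in\mathcal T}\|\nu\|_t$ has this form, by continuity in $t$ and separability of each RKHS. So does $N_r$ applied to $x\mapsto\nu([0,x])$, by right continuity and duality in $\ell^{10}$.

**(F2)** For independent centered $Y_i$, we have $\|\sum Y_i\|_{L^q}\le C\sqrt q\,(\sum\|Y_i\|_{L^q}^2)^{1/2}$ (symmetrization and Khintchine's inequality).

**(F3)** A compensated Poisson process $M$ of rate $m$ satisfies $\|\sup_{0\le x\le a}|M(x)|\|_{L^q}\le C(\sqrt{qma}+q)$ (Doob's and Bernstein's inequalities).

**(F4)** A polynomial $Y$ of degree two in independent random signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Bonami's inequality).

**(F5)** If $Y$ is a function of $m$ independent variables, and changing one of them changes $Y$ by at most $b$, then $\|Y-\mathbb EY\|_{L^q}\le Cb\sqrt{qm}$ (McDiarmid's inequality).

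**(F6)** Suppose that the values of a parameter at $P$ and $P'$ are at distance at least $2a$. Then every estimator based on $m$ observations errs by at least $a$, under one of the two laws, with probability at least $\frac14e^{-m\chi^2(P'\|P)}$. This follows from Tsybakov (2009, Thm. 2.2) and $\mathrm{KL}\le\chi^2$. The probability exceeds $1/6$ if $m\chi^2\le1/4$.

## B. Proof of Lemma 4

By (F1), it suffices to bound $D=\sup_{t\in\mathcal T}\|P_m-P\|_t$ for $m=m_0$. Changing one observation changes $D$ by at most $\sqrt2/m$. By (F5), it remains to show that $\mathbb ED\le C/\sqrt m$.

Write $V_i$ for the observations and let $e_i$ be independent random signs. Symmetrization and Jensen's inequality give
$$(\mathbb ED)^2\le\frac4{m^2}\Big(m+2\,\mathbb E\sup_{t\in\mathcal T}\sum_{i<i'}e_ie_{i'}g_t(V_i-V_{i'})\Big).$$
If $\mathcal T$ is a point, the last expectation is zero.

If $\mathcal T$ is the diagonal, condition on the sample and list the $p=\binom m2$ pairs in order of increasing $|V_i-V_{i'}|$. For every $t\in\mathcal T$, the kernel values are nonincreasing along this list and lie in $[0,1]$. By summation by parts, the supremum is at most $\max_a|S_a|$, where $S_a$ is the sum of the first $a$ products $e_ie_{i'}$.

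Each initial segment of the list is a disjoint union of dyadic blocks, with at most one block of each length $2^l\le p$. There are at most $p2^{-l}$ complete blocks of length $2^l$. By (F4), the sum over each has fourth moment at most $81\cdot4^l$. Hence
$$\mathbb E\max_a|S_a|\le\sum_{l\geq 0:\,2^l\le p}(81\,p\,2^l)^{1/4}\le C\sqrt p\le Cm.\qquad\square$$

## C. Proof of Lemma 6

By (F1), we may take $m=m_0$. We first pass to a Poisson process. Let $V_{i,a}$ be uniform on $[0,1]$ and let $n_i$ be Poisson with mean one, all independent. Then
$$M(x)=\sum_{i=1}^m\sum_{a=1}^{n_i}\mathbf 1\{V_{i,a}\le x\}-mx$$
is a compensated Poisson process of rate $m$. Build $\widehat G_m$ from $V_{1,1},\dots,V_{m,1}$. Since $\mathbb E(n_i-1)_+=e^{-1}$,
$$\mathbb E[M(x)\mid V_{1,1},\dots,V_{m,1}]=(1-e^{-1})\,m\,(\widehat G_m(x)-x).$$
Jensen's inequality gives $\|N_r(\widehat G_m-\mathrm{id})\|_{L^q}\le(2/m)\|N_r(M)\|_{L^q}$.

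For each $l\le r$, the variables $Y_J=(2^l/m)^{1/2}\omega_J(M)$, $J\in\mathcal D_l$, are i.i.d. By (F3) and $q2^l\le m$, they satisfy $\|Y_J\|_{L^q}\le C\sqrt q$. Put
$$s=q/10\ge2,\qquad B=(C\sqrt q)^{10},\qquad W_l=2^{-l}\sum_{J\in\mathcal D_l}Y_J^{10}.$$
Then $\mathbb EW_l\le B$. The triangle inequality and (F2) give
$$\|W_l-\mathbb EW_l\|_{L^s}\le2B\min(1,C\sqrt s\,2^{-l/2}).$$
Using $\min(1,a)^s\le a^2$, we obtain
$$\mathbb E\max_{l\le r}|W_l-\mathbb EW_l|^s\le(2B)^s\sum_{l\ge0}Cs2^{-l}\le Cs(2B)^s.$$
Since $(Cs)^{1/s}$ is bounded, $\|\max_lW_l\|_{L^s}\le CB$. Finally $N_r(M)^{10}=m^5\max_lW_l$, so $\|N_r(M)\|_{L^q}\le C\sqrt{qm}$. $\square$

## D. Proofs of Lemmas 7 and 8

**Lemma 7.** By convexity, $g_t(z)\le\sum_jw_je^{-\tau^2z_j^2}$. Integrate this against $R\otimes R$, and use
$$\int_{\mathbb R}e^{-\tau^2z^2}dz=\frac{\sqrt\pi}\tau,\qquad\frac1m\sum_{i\in\mathbb Z}e^{-\tau^2i^2/m^2}\le\frac1m+\frac{\sqrt\pi}\tau.$$
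For $\tau<1$, use $\|R\|_t\le1$ instead. $\square$

**Lemma 8.** Put $\psi_j(z)=e^{-t_jz^2}$, $\kappa_j=\min(t_j,1)$ and $\kappa=\sum_j\kappa_j$. Let $\langle\cdot,\cdot\rangle_j$ be the inner product of measures given by the kernel $\psi_j(x-y)$, and define
$$a_j=\langle\lambda,\lambda\rangle_j,\qquad\alpha_j=\langle R_j-\lambda,\lambda\rangle_j,\qquad\beta_j=\langle R_j-\lambda,R_j-\lambda\rangle_j.$$

*Step 1: one coordinate.* We claim that
$$1-a_j\ge\kappa_j/12,\qquad|\alpha_j|\le\kappa_j\epsilon_j,\qquad0\le\beta_j\le C\kappa_j\epsilon_j^2.\tag{2}$$
For $|z|\le1$, concavity gives $1-\psi_j(z)\ge z^2(1-e^{-t_j})\ge z^2\kappa_j/2$. The first claim follows from $\int_0^1\!\int_0^1(x-y)^2dx\,dy=1/6$.

We have $v_j(0)=v_j(1)=0$, so $\sup|v_j|\le\epsilon_j$. Extend $v_j$ by zero to $\mathbb R$. Integration by parts gives
$$\alpha_j=-\int_0^1\big(\psi_j(x)-\psi_j(x-1)\big)v_j(x)\,dx,\qquad\beta_j=-\iint\psi_j''(x-y)v_j(x)v_j(y)\,dx\,dy.$$
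The second claim follows because $|\psi_j(x)-\psi_j(x-1)|\le1-e^{-t_j}\le\kappa_j$ on $[0,1]$. If $t_j\le1$, the third follows from $|\psi_j''|\le2t_j$.

Suppose that $t_j>1$. Since $\int_{\mathbb R}\psi_j''=0$,
$$\beta_j=\frac12\int_{\mathbb R}\psi_j''(z)\,\Omega(z)\,dz,\qquad\Omega(z)=\int_{\mathbb R}\big(v_j(x+z)-v_j(x)\big)^2dx.$$
For $|z|\le1$, take the largest $l\le r$ with $|z|\le2^{-l}$. The points $x$ and $x+z$ lie in equal or adjacent dyadic cells of length $2^{-l}$, and cells outside $(0,1]$ have zero oscillation. By (1),
$$\Omega(z)\le4\cdot2^{-l}\sum_{J\in\mathcal D_l}\omega_J(v_j)^2\le4\cdot2^{-l}\epsilon_j^2\le8(|z|+2^{-r})\epsilon_j^2.$$
The final bound also holds for $|z|>1$, since $\Omega\le4\epsilon_j^2$. By scaling, $\int|z\psi_j''|\le C$ and $\int|\psi_j''|\le C\sqrt{t_j}\le C2^r$. This proves (2).

*Step 2: the product.* The norm in the lemma is at most $\sqrt2$, so we may assume that $\epsilon$ is below a small absolute constant. For $\theta,\theta'\in[0,1]$, let
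$$c_j(\theta,\theta')=a_j+(\theta+\theta')\alpha_j+\theta\theta'\beta_j,\qquad f=\prod_jc_j.$$
Here $c_j$ is the inner product of the probability measures $\lambda+\theta(R_j-\lambda)$ and $\lambda+\theta'(R_j-\lambda)$, so $0\le c_j\le1$. The squared norm in the lemma equals
$$f(1,1)-f(1,0)-f(0,1)+f(0,0)=\int_0^1\!\!\int_0^1\partial_\theta\partial_{\theta'}f\,d\theta\,d\theta'.$$
By (2), $\sum_j|\alpha_j|\le\kappa\epsilon$ and $\sum_j\beta_j\le C\kappa\epsilon^2$. For small $\epsilon$, it follows that $\sum_j(1-c_j)\ge\kappa/24$. A product of all but at most two of the $c_j$ is therefore at most $e^{2-\kappa/24}$. By the product rule,
$$|\partial_\theta\partial_{\theta'}f|\le e^{2-\kappa/24}\Big[\sum_j\beta_j+\Big(\sum_j(|\alpha_j|+\beta_j)\Big)^2\Big]\le C(\kappa+\kappa^2)e^{-\kappa/24}\epsilon^2\le C\epsilon^2.\qquad\square$$

## E. Proof of Lemma 9

Let $\nu=R-R'$ and $\bar R=(R+R')/2$. Then $|\nu|\le2\bar R$, and $\bar R$ has marginals $R_j$. For a pair $(x,y)$, write $z=x-y$ and $u_j=v_j(x_j)-v_j(y_j)$. Define
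$$A_s=\iint\frac{|u|_t^s}{(1+|z|_t^2)^3}\,d\bar R\,d\bar R,\qquad A_{s,j}=\iint\frac{\tau^s|u_j|^s}{(1+\tau^2z_j^2)^3}\,dR_j\,dR_j,$$
with numerators equal to one when $s=0$.

*Step 1: one coordinate.* We show that, for $s\in\{0,8\}$,
$$A_{s,j}\le CT^{s/2}\epsilon_j^s\,(T^{-1}+\epsilon_j^2).\tag{3}$$
Choose the integer $l_0$ with $T\le2^{l_0}<2T$, so that $0\le l_0\le r$. For $|z_j|\le1$,
$$(1+\tau^2z_j^2)^{-3}\le2^{12}\sum_{l=0}^{l_0}2^{6(l-l_0)}\,\mathbf 1\{|z_j|\le2^{-l}\}.\tag{4}$$
To see this, take the largest $l\le l_0$ with $|z_j|\le2^{-l}$. If $l=l_0$, the inequality is immediate. Otherwise $\tau=T>2^{l_0-1}$ and $|z_j|>2^{-l-1}$, so $\tau|z_j|>2^{l_0-l-2}$.

Abbreviate $\omega_J=\omega_J(v_j)$. If $|z_j|\le2^{-l}$, then $x_j$ and $y_j$ lie in equal or adjacent cells $J,J'\in\mathcal D_l$, and $|u_j|\le\omega_J+\omega_{J'}$. Also $R_j(J)\le2^{-l}+\omega_J$. Bounding each pair of cells through its larger oscillation and applying (1), we get
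$$\iint_{|z_j|\le2^{-l}}|u_j|^s\,dR_j\,dR_j\le C\sum_{J\in\mathcal D_l}\omega_J^s(4^{-l}+\omega_J^2)\le C2^{-ls/2}\epsilon_j^s(2^{-l}+\epsilon_j^2).$$
Combine this with (4). Since $6>s/2+1$, the sum over $l$ is at most a constant times its last term. This gives (3).

*Step 2: removing the dimension.* We have
$$|u|_t^2=\sum_jw_j\tau^2u_j^2,\qquad1+|z|_t^2=\sum_jw_j(1+\tau^2z_j^2).$$
The functions $b^{-3}$ and $a^4/b^3$ are jointly convex on $\{a\ge0,\ b>0\}$. Jensen's inequality thus gives $A_s\le\sum_jw_jA_{s,j}$ for $s\in\{0,8\}$. Now use (3), the hypothesis $T\epsilon^2\le1$, and the bound $\sum_jw_j\epsilon_j^p\le\epsilon^p$ for $0\le p\le10$. Together with Hölder's inequality, these yield
$$A_0\le C/T,\qquad A_8\le CT^3\epsilon^8,\qquad A_2\le A_0^{3/4}A_8^{1/4}\le C\epsilon^2.\tag{5}$$

*Step 3: interpolation.* For every real $\theta$, define
$$\varphi(\theta)=\iint g_t(z+\theta u)\,d\nu\,d\nu=\big\|\big(\mathrm{id}+\theta(\mathbf G-\mathrm{id})\big)_\#\nu\big\|_t^2\ \ge0.$$
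We must bound $|\sqrt{\varphi(1)}-\sqrt{\varphi(0)}|$.

In any dimension, the Hessian of $e^{-|a|^2}$ has operator norm at most $(2+4|a|^2)e^{-|a|^2}\le C(1+|a|^2)^{-3}$. Moreover, $1+|a|^2\le2(1+|a+sb|^2)(1+|b|^2)$ for $0\le s\le1$. The remainder of the first-order Taylor expansion at $a$ with increment $b$ is therefore at most
$$C\,\frac{|b|^2+|b|^8}{(1+|a|^2)^3}.$$
Apply this with $a_j=\sqrt{t_j}\,z_j$ and $b_j=\theta\sqrt{t_j}\,u_j$, and integrate. With $\Theta=(T\epsilon^2)^{-1/2}\ge1$, the bounds (5) give
$$|\varphi(\theta)-\varphi(0)-\theta\varphi'(0)|\le C(\theta^2A_2+\theta^8A_8)\le C\theta^2\epsilon^2\qquad(|\theta|\le\Theta).\tag{6}$$

*Step 4: positivity.* Since $\varphi(\pm\theta)\ge0$, (6) implies
$$|\varphi'(0)|\le\varphi(0)/\theta+C\theta\epsilon^2\qquad(0<\theta\le\Theta).$$
Also $\varphi(0)\le CA_0\le C_1/T$ for an absolute constant $C_1$. We may therefore take $\theta=\epsilon^{-1}\sqrt{\varphi(0)/C_1}\le\Theta$, or let $\theta\to0$ if $\varphi(0)=0$. This gives $|\varphi'(0)|\le C\epsilon\sqrt{\varphi(0)}$. Then (6) at $\theta=1$ gives
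$$|\varphi(1)-\varphi(0)|\le C\epsilon\sqrt{\varphi(0)}+C\epsilon^2.$$
If $\sqrt{\varphi(1)}+\sqrt{\varphi(0)}\le\epsilon$, the lemma is immediate. Otherwise, divide the last inequality by this sum. $\square$

## F. Proofs of Theorems 10 and 11 and the Corollaries

**Theorem 10.** *Step 1: Gaussian kernels.* Use a subscript $t$ for quantities computed with $g_t$, and put
$$E_{\mathcal T}=\sup_{m,n\ge m_0}\ \sup_{t\in\mathcal T}\ \max\big(|\widehat I_{e,t}-I_t|,\ |\widehat I_{b,t}-I_t|\big).$$
We claim that
$$\|E_{\mathcal T}\|_{L^q}\le C\sqrt{q/m_0}\qquad(q\ge20).\tag{7}$$
Since $E_{\mathcal T}\le\sqrt2$, we may assume $q\le m_0$. Let $r\ge0$ be the largest integer with $q2^r\le m_0$.

Let $P_m$ be the empirical measure of the unobserved points $\mathbf Z_i=(F_j(X_i^j))_{j\le d}$, $i\le m$. Let $G_{m,j}$ be its marginal distribution functions, and let $\Pi_m$ be the product of its marginals. Define
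$$\epsilon_j^*=\sup_{m\ge m_0}N_r(G_{m,j}-\mathrm{id}),\qquad\epsilon=2^{-r/2}+\Big(\sum_jw_j(\epsilon_j^*)^{10}\Big)^{1/10}+\Big(\sum_jw_j'(\epsilon_j^*)^2\Big)^{1/2}.$$
The variable $\epsilon$ is the same for all $t\in\mathcal T$. Lemma 6 and Minkowski's inequality in $L^{q/10}$ and $L^{q/2}$ give $\|\epsilon\|_{L^q}\le C\sqrt{q/m_0}$. This needs no independence between coordinates.

Fix $m\ge m_0$ and $t\in\mathcal T$, and note that $m^{-1/2}\le2^{-r/2}\le\epsilon$. If $T\epsilon^2>1$, Lemma 7 shows that $I_t$ and $\widehat I_{e,t}$ are both at most $C\epsilon$.

Suppose instead that $T\epsilon^2\le1$. Then $T\le2^r$, so Lemmas 8 and 9 apply. Let $\mathbf G$ be built from the $G_{m,j}$. Almost surely, all $Z_i^j$ lie in $(0,1)$ and no coordinate has ties. Hence $\mathbf G_\#P_m=\widehat P_m$, and $\Gamma_m=\mathbf G_\#\Pi_m$ is uniform on $\{1/m,\dots,1\}^d$. By the triangle inequality,
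$$\begin{aligned}|\widehat I_{e,t}-I_t|\le{}&\|\Gamma_m-P_{\mathbf U}\|_t+\|\Pi_m-P_{\mathbf U}\|_t\\&+\Big|\|\mathbf G_\#(P_m-\Pi_m)\|_t-\|P_m-\Pi_m\|_t\Big|+\|P_m-P_{\mathbf Z}\|_t.\end{aligned}$$
For the marginals of $\Gamma_m$, the function $v(x)=\lfloor mx\rfloor/m-x$ has oscillation at most $1/m$. Thus $N_r(v)\le2^{r/2}/m\le\epsilon$. Lemma 8 bounds the first two terms by $C\epsilon$, and Lemma 9 does the same for the third.

In both cases $|\widehat I_{b,t}-\widehat I_{e,t}|\le\|Q_n-P_{\mathbf U}\|_t$. Therefore
$$E_{\mathcal T}\le C\epsilon+\sup_{m\ge m_0,\,t\in\mathcal T}\|P_m-P_{\mathbf Z}\|_t+\sup_{n\ge m_0,\,t\in\mathcal T}\|Q_n-P_{\mathbf U}\|_t,$$
and Lemma 4 proves (7).

*Step 2: mixtures.* We have $\|\nu\|_k^2=\int\|\nu\|_t^2\,d\rho(t)$, and $\rho$ has mass at most $K$. The point $t=0$ contributes nothing when $\nu$ is a difference of probability measures. The reverse triangle inequality in $L^2(\rho)$ gives
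$$|\widehat I_e-I|^2\le\int_{t\ne0}|\widehat I_{e,t}-I_t|^2\,d\rho(t),$$
and likewise for $\widehat I_b$.

For a radial family, all these squared errors are at most $KE_{\mathcal T}^2$, with $\mathcal T$ the diagonal. For a single kernel, they are at most $\int_{t\neq0}E_{\{t\}}^2\,d\rho(t)$. By (7) and Minkowski's integral inequality, either bound has $L^{q/2}$ norm at most $CKq/m_0$. Markov's inequality with $q=20+\log(1/\delta)$ proves the first two assertions.

*Step 3: the U-statistic.* Take $n=m\ge2$ and put $\bar h=m^{-1}\sum_ih_{ii}$. Then $m^2\widehat I_b^2=m(m-1)\widehat I_u^2+m\bar h$. Both $\bar h$ and $\widehat I_b^2$ lie in $[0,2K]$, so
$$|\widehat I_u^2-\widehat I_b^2|=\frac{|\widehat I_b^2-\bar h|}{m-1}\le\frac{4K}m\le\eta^2,$$
provided that the constant in $\eta$ is at least $2$. Finally, $|\widehat I_b^2-I^2|\le2I\eta+\eta^2$. $\square$

**Theorem 11.** Apply Theorem 10 with $m_0=2^i$ and $\delta=i^{-2}$, for $i\ge2$. By the Borel–Cantelli lemma, its conclusion almost surely holds for all large $i$. Take $i=\lfloor\log_2m_*\rfloor$ for $\widehat I_b$, and $i=\lfloor\log_2m\rfloor$ for $\widehat I_u^2$. $\square$

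**Corollary 12.** Under independence $I=0$, so Theorem 10 bounds the critical value by $C\sqrt{K\log(e/\alpha)/m}$. Under any distribution, the statistic is at least $\sup_kI-C\sqrt{K\log(e/\beta)/m}$ with probability at least $1-\beta$. $\square$

**Corollary 13.** Apply Theorem 10 to each of the at most $2d^2$ pairs, with failure probability $\delta/(2d^2)$. On the resulting event, every value of the criterion is estimated within $2\eta$. The empirical maximizer therefore loses at most $4\eta$. $\square$

## G. Proofs of the Lower Bounds

**Theorem 14.** Let $V,V'$ be independent and uniform on $[0,1]$, put $W=(V-V')^2$, and let $P_*$ be the law of $(V,\dots,V)$. By the triangle inequality and Jensen's inequality,
$$K^{-1/2}\|P_*-P_{\mathbf U}\|_k\ge(\mathbb Ee^{-W})^{1/2}-(\mathbb Ee^{-W/d})^{d/2}\ge(\mathbb Ee^{-W})^{1/2}-\mathbb Ee^{-W/2}>0.$$
The last expression is an absolute constant. The copula $(1-p)P_{\mathbf U}+pP_*$ has $I=p\|P_*-P_{\mathbf U}\|_k$. Compare $p=1/2$ with $p=(1+\gamma)/2$, where $\gamma=\sqrt{u/m}$. Since $P_*$ and $P_{\mathbf U}$ are mutually singular, $\chi^2=\gamma^2$. Now apply (F6). $\square$

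The remaining proofs share a construction. Given a copula $P$ on $[0,1]^2$ and $0<\gamma<1$, define $P'$ by letting $dP'/dP$ equal $1+\gamma$ on $\{x_1\le1/2\}$ and $1-\gamma$ elsewhere. Then $\chi^2(P'\|P)=\gamma^2$, and the first marginal of $P'$ has distribution function $x+\gamma\min(x,1-x)$. To obtain laws in an even dimension $d$, we repeat each of the two coordinates $d/2$ times. This does not change $\chi^2$.

**Theorem 15.** Let $p\ge4\sqrt m$ be an even integer. Let $P$ have density $1+\cos2\pi p(x_1-x_2)$, and take $\gamma=2/p$, so that $m\gamma^2\le1/4$. Each half of $[0,1]$ contains a whole number of periods, so the second marginal of $P'$ is uniform.

For integers $a\ge1$, put $c_a=\mathbb Ee^{2\pi\mathrm ia(Z^1-Z^2)}$, where $(Z^1,Z^2)$ is the copula transform of the pair $(X^1,X^2)$. Under both laws,
$$\mathbb E[e^{-2\pi\mathrm iaX^2}\mid X^1]=\tfrac12\mathbf 1\{a=p\}\,e^{-2\pi\mathrm ipX^1}.$$
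Thus $c_a=0$ for $a\ne p$, and $c_p=1/2$ under $P$. Under $P'$, the variable $\min(X^1,1-X^1)$ is uniform on $[0,1/2]$, so
$$c_p=\tfrac12\,\mathbb Ee^{4\pi\mathrm i\min(X^1,1-X^1)}=0.$$
Define $\ell(x)=\frac2d\big(\sum_{j\le d/2}x_j-\sum_{j>d/2}x_j\big)$, whose gradient has norm $2/\sqrt d$.

(a) Since $m\ge d^2$, we can choose $p\in[4\sqrt m,5\sqrt m]$ to be a multiple of $d$. Let
$$k(x,y)=\frac K2\big(1+\cos2\pi p\,\ell(x-y)\big),\qquad K=\frac{L\sqrt d}{2\pi p}\le1.$$
This kernel is positive semidefinite and $L$-Lipschitz. Since $2p/d$ is a nonzero integer, $\mathbb Ee^{2\pi\mathrm ip\ell(\mathbf U)}=0$. Hence $I^2=\frac K2|c_p|^2$, which is $K/8$ under $P$ and zero under $P'$. As $K\ge cL\sqrt{d/m}$, (F6) proves both claims.

(b) Let
$$k(x,y)=e^{-|x-y|^2}+\sum_{i\ge1}\frac{1+\cos\big(2\pi2^i\ell(x-y)\big)}{i^2\,2^i}.$$
This kernel is nonnegative, bounded and Lipschitz. It is universal because its RKHS contains that of the Gaussian kernel. Choose $p=2^i\in[4\sqrt m,8\sqrt m)$. Under $P$, we have $I\ge1/(2i\sqrt p)$.

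Under $P'$, all $c_a$ vanish, so only the Gaussian term contributes to $I$. Given $Z^1$, the variable $Z^2$ puts mass $1/p$ on each interval $((a-1)/p,a/p]$. Resampling it uniformly within its interval couples $\mathbf Z$ to a uniform vector at distance at most $1/p$. The feature map of $e^{-|x-y|^2}$ is $\sqrt2$-Lipschitz, so $I\le\sqrt2/p$. For large $m$, the two values of $I$ differ by at least $cm^{-1/4}/\log m$, and (F6) applies. $\square$

**Theorem 16.** Let $S_a$ be the law of $(V,\ V+a\bmod1)$, with $V$ uniform. Take $P=S_{1/2}$ and $\gamma=1/(2\sqrt m)$. Under $P'$, the difference $Z^2-Z^1$ equals $(1-\gamma)/2$ when $X^1<1/2$, and $-(1+\gamma)/2$ when $X^1>1/2$. The copula of $P'$ is therefore $S_{(1-\gamma)/2}$.

Use the coordinates $\xi=(z_1+z_2)/2$ and $\zeta=(z_2-z_1)/2$. After each original coordinate is repeated $d/2$ times, the kernel becomes $\psi(\xi-\xi')\psi(\zeta-\zeta')$, where $\psi(z)=e^{-\tau^2z^2}$. Let $\lambda_0$ be Lebesgue measure on $[1/4,3/4]$, let $\nu_b=\delta_{1/4-b}+\delta_{-1/4-b}$, and set $b=\gamma/4$.

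In these coordinates, $S_{1/2}=\lambda_0\otimes\nu_0$. The measure $S_{(1-\gamma)/2}$ is obtained from $\lambda_0\otimes\nu_b$ by lengthening one segment by $\gamma/2$ and shortening the other by $\gamma/2$. Since $k\le1$,
$$\|S_{1/2}-S_{(1-\gamma)/2}\|_k\ge\|\lambda_0\|_\psi\,\|\nu_0-\nu_b\|_\psi-\gamma.$$
For $\tau\ge1$, we have $\|\lambda_0\|_\psi^2\ge c/\tau$. Also
$$\|\nu_0-\nu_b\|_\psi^2=4\big(1-\psi(b)\big)+2\big(2\psi(\tfrac12)-\psi(\tfrac12+b)-\psi(\tfrac12-b)\big)\ge2\tau^2b^2-Cb^2.$$
Here we used $\tau b\le1$, $b\le1/8$, and the bound $z^2|\psi''(z)|\le C$, which holds for all $\tau$. If $C_0$ is large enough, the two embeddings are therefore at distance at least $c\sqrt\tau\,\gamma$. Since $m\gamma^2=1/4$, (F6) completes the proof. $\square$
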